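# Loose Saddle Point Theorems for Multifunctions with Closed Bounded Images

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine the ordering cones for which the loose saddle point theorem holds without compactness of the images. Let $C$ be a closed convex pointed cone with nonempty interior in a Banach space. Consider the convex-concave multifunctions, defined on a product of two compact convex subsets of locally convex spaces, which have nonempty closed bounded images and are continuous in the Hausdorff metric. All of them have loose saddle points if and only if $C$ is *fully regular*, that is, every norm bounded monotone sequence converges. All those with convex images have loose saddle points if and only if every such sequence converges weakly (Theorem 4.6). In both cases the two vectors which witness the loose saddle point can be taken either equal or strictly ordered (Theorem 4.4). The strategy sets may be infinite-dimensional.

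The method also gives a Nash equilibrium theorem. When $C$ has a strictly positive functional, it yields efficient witnesses, with no ordering asserted, and then $C$ may have empty interior. Two examples in Hilbert spaces show that existence for one player does not automatically pass to two. In the first, convexity is weakened to quasiconvexity and there is no loose saddle point, although the cone has a bounded base. In the second, the cone is fully regular but has no strictly positive functional, and there are no efficient witnesses.

The question comes from the paper [G-T] of Georgiev and Tanaka. Their minimax theorems allow noncompact images, because Phelps' lemma [Ph] supplies efficient points. Their loose saddle point theorem [G-T, Theorem 4.7] requires compact images, as do the other versions known to us ([L-V], [T-Y-Y], [K-K]). Without compactness, the scalarized game still has an equilibrium, but the scalarizing function need not attain its infimum on the image there. Perturbing the function to obtain attainment moves the equilibrium. We therefore perturb at all strategy profiles simultaneously. Our assumptions of Hausdorff continuity and local convexity are stronger than the corresponding ones in [G-T]. On the other hand, the ordering of the witnesses does not appear in these earlier theorems even for compact images.

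The perturbation scheme is that of Borwein and Preiss [B-P]. Its parametric form is due to Georgiev [G], who applied it to perturbed Nash equilibria; see also [V], [D-P]. These principles concern convex problems, and their perturbations need not respect the order. We perturb by distances to translates of $-C$, and allow nonconvex images. The passage from scalarizations to equilibria through Ky Fan's inequality follows [G-T]. For a single set, the link between monotone convergence and the existence of efficient points is classical (see [B]).

## 2 Fully regular cones and a selection lemma

Throughout, $Z\neq\{0\}$ is a real Banach space with closed unit ball $B$, and $C\subset Z$ is a closed convex pointed cone with dual cone $C^*$. We write $a\le b$ if $b-a\in C$, and $a\ll b$ if $b-a\in\operatorname{int}C$. A point $z\in A$ is *minimal* in $A$ if no other point of $A$ is $\le z$, and *weakly minimal* if no point of $A$ is $\ll z$. Maximal and weakly maximal points are defined symmetrically. A functional in $C^*$ is *strictly positive* if it is positive on $C\setminus\{0\}$. Such functionals exist whenever $Z$ is separable.

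Put $\rho(z)=d(z,-C)$. This function is sublinear, increasing and 1-Lipschitz, and
$$d(v,A+C)=\inf_{a\in A}\rho(a-v).$$

**Definition 2.1** *The cone $C$ is called fully regular* [K] *if every norm bounded decreasing sequence converges in norm. We call it weakly fully regular if every such sequence converges weakly.*

Cones with a bounded base are fully regular, and so are the positive cones of $L^p$, $1\le p<\infty$. A weak cluster point of a decreasing sequence is its infimum, so there is at most one. Hence in a reflexive space $C$ is always weakly fully regular. The positive cone of $H^1(0,1)$ is weakly fully regular but not fully regular. That of $C[0,1]$ has neither property.

A fully regular cone is normal [K, Chapter 1]: there is $N$ such that $\|c\|\le N\|c+c'\|$ for all $c,c'\in C$. Approximating $-u$ and $-u'$ by elements of $C$, we obtain, with $M=N+1$,
$$\|u\|\le M\big(\|u+u'\|+\rho(u)+\rho(u')\big)\qquad\forall u,u'\in Z.\tag{1}$$

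**Lemma 2.2** *Let $C$ be fully regular (resp. weakly fully regular). Then every bounded sequence $(w_k)$ with $\sum_k\rho(w_{k+1}-w_k)<\infty$ converges in norm (resp. weakly).*

**Proof.** Choose $c_k\in C$ so that $e_k=w_{k+1}-w_k+c_k$ satisfies $\sum_k\|e_k\|<\infty$. The sequence $z_k=w_k+\sum_{j\ge k}e_j$ is bounded, $z_{k+1}-z_k=-c_k$, and $z_k-w_k\to0$. ■

**Definition 2.3** *A multifunction $F:T\to2^Z$ on a compact Hausdorff space is called admissible if its images are nonempty, closed and bounded, and $F$ is continuous for the Hausdorff metric $H$.*

For such $F$ we denote by $R>0$ a number with $F(T)\subset RB$.

In our games the sets $F(t)+C$ will be convex, but $F(t)$ may not be, and we cannot simply pass to closed convex hulls. For instance, in $\mathbb R\times\ell_2$ with the coordinatewise order, the set
$$A=\{(q,-c):\ 0<q\le1,\ \|c\|=1,\ 0\le c_n\le nq\ \ \forall n\}$$
is closed and $A+C$ is convex. The origin is minimal in $\overline{\operatorname{conv}}A$, yet $d(0,A)\ge1$. (Compare the isolated maximal point in [D-B-M].) The next lemma lets us return from $F(t)+C$ to $F(t)$.

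**Lemma 2.4** *Let $C$ be fully regular, $P\subset\mathbb R^n$ compact, and $F:P\to2^Z$ admissible with all $F(t)+C$ convex. Let $v_0:P\to Z$ be continuous with $d(v_0(t),F(t)+C)<\sigma/8$ on $P$. Then $F$ has a continuous selection $v$ with $\rho(v(t)-v_0(t))\le\sigma$ on $P$.*

**Proof.** Put $\sigma_k=8^{-k}\sigma$. Suppose that $v_k$ is continuous and
$$d(v_k(t),F(t)+C)<\sigma_{k+1}\qquad\forall t\in P.\tag{2}$$
Define
$$S_k(t)=\{a\in F(t):\rho(a-v_k(t))<\sigma_k\},\qquad r_k(t)=\sup_{a\in S_k(t)}\|a-v_k(t)\|.$$
The sets $S_k(t)$ are nonempty and $r_k$ is bounded.

Cover $P$ by finitely many nonempty open sets $U_i$, on each of which $F$ and $v_k$ oscillate by less than $\sigma_{k+2}$, so that no point lies in more than $n+1$ of them. Let $(\lambda_i)$ be a subordinate partition of unity. Choose $t_i\in U_i$, $a_i\in S_k(t_i)$ and $b_i\in F(t_i)$ with
$$\|a_i-v_k(t_i)\|\ge\tfrac12\sup_{U_i}r_k,\qquad\rho(b_i-v_k(t_i))<\sigma_{k+1},$$
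and set
$$v_{k+1}(t)=\sum_i\lambda_i(t)\,\frac{a_i+b_i}{2}\in RB.$$
For $t\in U_i$, the points $a_i,b_i$ are at distance less than $\sigma_{k+2}$ from $F(t)$. By convexity of $F(t)+C$, (2) holds for $k+1$. Moreover,
$$\rho(a_i-v_k(t))+\rho(b_i-v_k(t))<\sigma_k+\sigma_{k+1}+2\sigma_{k+2}<\tfrac32\sigma_k\qquad\forall t\in U_i.\tag{3}$$
Thus $\rho(v_{k+1}(t)-v_k(t))\le\frac34\sigma_k$. By Lemma 2.2, $v_k(t)$ converges in norm to some $v(t)$, and
$$\rho(v(t)-v_k(t))\le\tfrac67\sigma_k\qquad\forall k\ge0.\tag{4}$$

Fix $t$. At step $k$ take $i$ with $\lambda_i(t)\ge1/(n+1)$, and put
$$u=\tfrac12\lambda_i(t)(a_i-v_k(t)),\qquad u'=v_{k+1}(t)-v_k(t)-u.$$
By (3), $\rho(u)+\rho(u')\le\sigma_k$. The choice of $a_i$ and (1) give
$$r_k(t)\le2\|a_i-v_k(t)\|+2\sigma_{k+2}\le4(n+1)M\big(\|v_{k+1}(t)-v_k(t)\|+\sigma_k\big)+2\sigma_{k+2}.$$
Hence $r_k(t)\to0$. Since $F(t)$ is closed, $v(t)\in F(t)$.

To prove continuity at $t$, fix $k$. For $s$ near $t$ we have $\|v_k(s)-v_k(t)\|<\sigma_k/14$, and there is $a\in F(t)$ with $\|a-v(s)\|<\sigma_k/14$. By (4) at $s$, $a\in S_k(t)$. Therefore $\|v(s)-v_k(t)\|\le r_k(t)+\sigma_k$ for all $s$ in a neighbourhood of $t$. The right-hand side is arbitrarily small for large $k$. ■

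## 3 A parametric variational principle with increasing perturbations

In this section $T$ is a nonempty compact convex subset of a Hausdorff locally convex space, and $F:T\to2^Z$ is admissible with all $F(t)+C$ convex. We assume one of the following conditions:

- **(H1)** $C$ is fully regular;
- **(H2)** $C$ is weakly fully regular and $F$ has convex images.

**Definition 3.1** *A function $\varphi:T\times Z\to\mathbb R$ is called a scalarization if the functions $\varphi(t,\cdot)$ are convex, increasing and Lipschitz with a common constant $L$, and $\varphi(s,\cdot)\to\varphi(t,\cdot)$ uniformly on bounded sets as $s\to t$.*

For a scalarization, the function $(s,t)\mapsto\inf\varphi(s,F(t))$ is continuous, and
$$\varphi(t,a)\le\varphi(t,b)+L\rho(a-b).\tag{5}$$

**Lemma 3.2** *Let $\varphi$ be a scalarization, $m(t)=\inf\varphi(t,F(t))$ and $\eta>0$. There is a continuous $w:T\to RB$ such that*
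$$d(w(t),F(t))<\eta,\qquad\varphi(t,w(t))<m(t)+\eta\qquad\forall t\in T.$$

**Proof.** Put $\delta=\eta/(8L+3)$. For each $t$ choose $a_t\in F(t)$ with $\varphi(t,a_t)<m(t)+\delta$. For $s$ near $t$ we have $d(a_t,F(s))<\delta$ and $\varphi(s,a_t)<m(s)+\delta$. A partition of unity gives a continuous $v_0:T\to RB$ with
$$d(v_0(t),\operatorname{conv}F(t))<\delta,\qquad\varphi(t,v_0(t))<m(t)+\delta.$$
Under (H2) take $w=v_0$.

Assume (H1). By uniform continuity there is a convex neighbourhood $V$ of $0$ such that, for $s,t\in T$ with $s-t\in V$, the three numbers
$$H(F(s),F(t)),\qquad|m(s)-m(t)|,\qquad\sup_{z\in RB}|\varphi(s,z)-\varphi(t,z)|$$
are less than $\delta$. Take a Schauder projection, that is, a continuous map $\pi$ from $T$ into a polytope $P\subset T$ with $\pi(t)-t\in V$ for all $t$. Since $\operatorname{conv}F(t)\subset F(t)+C$, Lemma 2.4 gives a continuous selection $v$ of $F|_P$ with $\rho(v-v_0)\le8\delta$. By (5),
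$$\varphi(p,v(p))<m(p)+(8L+1)\delta\qquad\forall p\in P.$$
The map $w=v\circ\pi$ has the required properties. ■

**Theorem 3.3 (Parametric variational principle).** *Let $T$, $F$, $C$ be as above, let $\varphi_0$ be a scalarization, and let $\varepsilon:T\to[0,\infty)$ be continuous. There are continuous maps $w_k:T\to RB$, with $d(w_k(t),F(t))<4^{-k}$ on $T$, such that*
$$\varphi(t,z)=\varphi_0(t,z)+\varepsilon(t)\sum_{k\ge1}2^{-k}\rho(z-w_k(t))$$
*is a scalarization with the following property. Whenever $\varepsilon(t)>0$, the sequence $w_k(t)$ converges to a point of $F(t)$ which minimizes $\varphi(t,\cdot)$ over $F(t)$. The convergence is in norm under* (H1) *and weak under* (H2).

**Proof.** Let $\varphi_k$ be the function obtained by keeping the first $k$ terms of the series, and put $m_k(t)=\inf\varphi_k(t,F(t))$. Choose $w_k$ inductively by Lemma 3.2, applied to $\varphi_{k-1}$ with $\eta=4^{-k}$. The series converges uniformly for $t\in T$ and bounded $z$. Hence $\varphi$ and all $\varphi_k$ are scalarizations, with a common Lipschitz constant $L$.

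Fix $t$ with $\varepsilon(t)>0$ and omit it from the notation. Since $\varphi_k(w_k)=\varphi_{k-1}(w_k)$,
$$m_k\le\varphi_k(w_k)+L4^{-k}\le m_{k-1}+(L+1)4^{-k}.$$
Also $\varphi_{k-1}(w_{k+1})\ge m_{k-1}-L4^{-k-1}$. Therefore
$$\varepsilon2^{-k}\rho(w_{k+1}-w_k)=\varphi_k(w_{k+1})-\varphi_{k-1}(w_{k+1})\le2(L+1)4^{-k}.$$
By Lemma 2.2, $w_k$ converges in the stated sense to some $z$. The point $z$ lies in $F(t)$, because $d(w_k,F(t))\to0$ and $F(t)$ is closed, and convex under (H2).

For $j<k$ we have
$$\varphi_j(w_k)\le\varphi_{k-1}(w_k)\le m_{k-1}+4^{-k}\le\inf\varphi(F(t))+4^{-k}.$$
Since $\varphi_j$ is weakly lower semicontinuous, $\varphi_j(z)\le\inf\varphi(F(t))$. Let $j\to\infty$. ■

We do not claim that the minimizer depends continuously on $t$. Only the continuity of $\varphi$ will be needed.

## 4 Nash equilibria and ordered loose saddle points

All strategy sets in this section are nonempty compact convex subsets of Hausdorff locally convex spaces.

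**Definition 4.1** ([G-T, Definition 4.1]) *A multifunction $F$ on a convex set is called $C$-convex if*
$$\lambda F(x)+(1-\lambda)F(x')\subset F(\lambda x+(1-\lambda)x')+C$$
*for all $x,x'$ and $\lambda\in[0,1]$. It is called $C$-concave if $-F$ is $C$-convex.*

If $F$ is $C$-convex on $X$, then $F(X)+C$ and all $F(x)+C$ are convex.

Let $T=X_1\times\dots\times X_n$. For each $i$ let $Z_i,C_i$ be as in Section 2, and let $F_i:T\to2^{Z_i}$ be admissible and $C_i$-convex in the $i$-th variable. Put
$$A_i(t)=\bigcup_{x\in X_i}F_i(x,t_{-i}),$$
where $(x,t_{-i})$ is $t$ with its $i$-th coordinate replaced by $x$.

**Lemma 4.2** *For any scalarizations $\psi_i:T\times Z_i\to\mathbb R$ there is $t^0\in T$ such that*
$$\inf\psi_i(t^0,F_i(t^0))=\inf\psi_i(t^0,A_i(t^0)),\qquad i=1,\dots,n.$$

**Proof.** The function $u_i(t,x)=\inf\psi_i(t,F_i(x,t_{-i}))$ is continuous. It is convex in $x$, because $\psi_i(t,\cdot)$ is convex and increasing. Hence
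$$f(t,s)=\sum_i\big(u_i(t,t_i)-u_i(t,s_i)\big)$$
is continuous, concave in $s$, and zero for $s=t$. Under these conditions Ky Fan's inequality [A-E, Theorem 6.3.5] gives $t^0$ with $f(t^0,s)\le0$ for all $s\in T$. Take $s=(x,t^0_{-i})$. ■

**Theorem 4.3 (Nash equilibrium).** *In this setting, suppose that each pair $(F_i,C_i)$ satisfies* (H1) *or* (H2). *Then there are $t^0\in T$ and $z_i\in F_i(t^0)$ such that, for every $i$:*

- (i) *if $\operatorname{int}C_i\ne\emptyset$, then $z_i$ is weakly minimal in $A_i(t^0)$;*
- (ii) *if $C_i$ has a strictly positive functional, then $z_i$ is minimal in $A_i(t^0)$.*

**Proof.** Choose $\ell_i\in C_i^*\setminus\{0\}$, strictly positive if possible. Theorem 3.3, applied to $F_i$ with $\varphi_0=\ell_i$ and $\varepsilon=1$, gives a scalarization $\psi_i$ which attains its minimum on every $F_i(t)$. Take $t^0$ from Lemma 4.2. A minimizer $z_i$ over $F_i(t^0)$ is then a minimizer over $A_i(t^0)$. Since $\psi_i(t^0,\cdot)-\ell_i$ is increasing, no $a\in A_i(t^0)$ satisfies both $a\le z_i$ and $\ell_i(a)<\ell_i(z_i)$. This gives (i) and (ii). ■

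We call $F:X\times Y\to2^Z$ *convex-concave* if all $F(\cdot,y)$ are $C$-convex and all $F(x,\cdot)$ are $C$-concave. A pair $(x_0,y_0)$ is a *loose saddle point* if there are *witnesses* $z_1,z_2\in F(x_0,y_0)$ with
$$(z_1-\operatorname{int}C)\cap F(X,y_0)=\emptyset,\qquad(z_2+\operatorname{int}C)\cap F(x_0,Y)=\emptyset.$$
It is an *efficient* loose saddle point if $z_1$ can be taken minimal in $F(X,y_0)$ and $z_2$ maximal in $F(x_0,Y)$.

**Theorem 4.4 (Ordered loose saddle point theorem).** *Let $\operatorname{int}C\ne\emptyset$, let $F:X\times Y\to2^Z$ be admissible and convex-concave, and assume* (H1) *or* (H2). *Then $F$ has a loose saddle point with witnesses satisfying*
$$z_2-z_1\in\operatorname{int}C\cup\{0\}.$$

**Proof.** Put $T=X\times Y$, fix $k^0\in\operatorname{int}C$, and let $h(z)=\inf\{r:z\le rk^0\}$. This standard function (see [G-W]) is sublinear, Lipschitz and increasing, and $h(z)<0$ exactly when $z\ll0$. In particular, $a\ll b$ implies $h(a)<h(b)$.

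We first construct a continuous reference point $g(t)$, from which one player will descend and the other ascend. The multifunction $G(t)=\overline{\operatorname{conv}}F(t)$ is admissible and has convex images. By Michael's theorem [M], it has a continuous selection through each point of its graph. It also has one within distance $\eta$ of each continuous $w$ satisfying $d(w(t),G(t))<\eta$ on $T$.

For a continuous selection $g$ of $G$ define
$$\alpha_g(t)=-\inf h(F(t)-g(t)),\qquad\beta_g(t)=-\inf h(g(t)-F(t)).$$
Since $F(t)\subset G(t)\subset\overline{F(t)+C}\cap\overline{F(t)-C}$, we may replace $F$ by $G$ in both formulas. Thus $\alpha_g(t)$ and $\beta_g(t)$ are nonnegative, continuous in $t$ and concave in $g$. They vanish outside
$$U=\{t:\ a\ll b\text{ for some }a,b\in G(t)\}=\{t:\ \inf h(G(t)-G(t))<0\}.$$

If $a\ll b$ in $G(t)$, a selection with value $(a+b)/2$ at $t$ makes both functions positive near $t$. The set $U$ is $\sigma$-compact. Hence there is a countable family of continuous selections such that, at each point of $U$, both functions are positive for some member of the family. Further, Theorem 3.3 with $\varphi_0=0$ and $\varepsilon=1$, followed by Michael's theorem, gives a sequence of continuous selections of $G$ which converges weakly, at every $t$, to a point $z(t)\in F(t)$.

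List the members of both families as $g_1,g_2,\dots$ and put $g=\sum_j2^{-j}g_j$. For each $j$ we can write $g=2^{-j}g_j+(1-2^{-j})\tilde g_j$, where $\tilde g_j$ is a continuous selection of $G$. By concavity, $\alpha_g$ and $\beta_g$ are positive on $U$. Also, a functional which is minimized over $G(t)$ at $g(t)$ takes this minimum at every $g_j(t)$. Passing to the weak limit, we obtain
$$\ell\in Z^*,\quad\ell(g(t))=\inf\ell(G(t))\quad\Longrightarrow\quad\ell(z(t))=\ell(g(t)).\tag{6}$$

Apply Theorem 3.3 to $F$ with $\varphi_0(t,z)=h(z-g(t))$ and $\varepsilon=\alpha_g/(4R)$. Apply it also to $-F$ with $\varphi_0(t,z)=h(z+g(t))$ and $\varepsilon=\beta_g/(4R)$. Call the resulting scalarizations $\psi_1,\psi_2$. Let $t^0=(x_0,y_0)$ be given by Lemma 4.2 for $F_1=F$, $F_2=-F$, and write $g^0=g(t^0)$.

Suppose that $t^0\in U$. Then some $z_1\in F(t^0)$ minimizes $\psi_1(t^0,\cdot)$ over $F(t^0)$, hence over $F(X,y_0)$. This function is strictly increasing for $\ll$, so $z_1$ is weakly minimal in $F(X,y_0)$. On $RB$ the perturbation lies between $0$ and $\alpha_g(t^0)/2$, whence
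$$h(z_1-g^0)\le\psi_1(t^0,z_1)\le-\alpha_g(t^0)+\tfrac12\alpha_g(t^0)<0.$$
Thus $z_1\ll g^0$. In the same way, $\psi_2$ gives $z_2\in F(t^0)$, weakly maximal in $F(x_0,Y)$, with $g^0\ll z_2$.

Suppose that $t^0\notin U$. Both perturbations vanish at $t^0$, and Lemma 4.2 gives $h(a-g^0)\ge0$ for all $a\in F(X,y_0)$. The convex set $F(X,y_0)+C$ therefore misses $g^0-\operatorname{int}C$. By separation there is $\ell\in C^*\setminus\{0\}$ with
$$\ell(g^0)\le\inf\ell(F(X,y_0))\le\inf\ell(G(t^0))\le\ell(g^0).$$
By (6), $z(t^0)$ minimizes $\ell$ over $F(X,y_0)$, so it is weakly minimal there. The symmetric argument shows that the same point is weakly maximal in $F(x_0,Y)$. Take $z_1=z_2=z(t^0)$. ■

In particular, the looseness disappears when the images contain no strictly ordered pairs.

**Corollary 4.5 (Saddle point theorem).** *Under the assumptions of Theorem 4.4, suppose that no image of $F$ contains points $a\ll b$. Then there are $(x_0,y_0)\in X\times Y$ and a single vector $z\in F(x_0,y_0)$ which is weakly minimal in $F(X,y_0)$ and weakly maximal in $F(x_0,Y)$.*

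The regularity conditions on the cone cannot be weakened.

**Theorem 4.6 (Characterization of the cones).** *Fix strategy sets $X,Y$, and let $\mathcal F$ be the class of admissible convex-concave multifunctions $X\times Y\to2^Z$.*

- (i) *Let $\operatorname{int}C\ne\emptyset$. Every $F\in\mathcal F$ has a loose saddle point if and only if $C$ is fully regular.*
- (ii) *Let $\operatorname{int}C\ne\emptyset$. Every $F\in\mathcal F$ with convex images has a loose saddle point if and only if $C$ is weakly fully regular.*
- (iii) *Let $C$ have a strictly positive functional. Every $F\in\mathcal F$ has an efficient loose saddle point if and only if $C$ is fully regular.*

**Proof.** Sufficiency follows from Theorem 4.4, and from Theorem 4.3 with $F_1=F$, $F_2=-F$. In cases (i) and (ii), fix $k^0\in\operatorname{int}C$.

Suppose that $C$ is not fully regular. A relatively compact decreasing sequence converges, since it has only one cluster point. So there is a bounded decreasing sequence $(z_k)$ without convergent subsequences. Put $A=\{z_k+2^{-k}k^0:k\ge1\}$ in case (i), and $A=\{z_k:k\ge1\}$ in case (iii). The set $A$ is a closed bounded chain, so the constant multifunction $F\equiv A$ belongs to $\mathcal F$. But $A$ has no weakly minimal point in the first case and no minimal point in the second.

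Suppose that the existence statement in (ii) holds. Then every nonempty closed bounded convex set has a weakly minimal point. Let $(z_k)$ be bounded and decreasing, put $a_k=z_k+2^{-k}k^0$, and let $z$ be weakly minimal in $K=\overline{\operatorname{conv}}\{a_k:k\ge1\}$. By separation, $z$ minimizes some $\ell\in C^*\setminus\{0\}$ over $K$. As $\ell(a_k)$ is strictly decreasing, $\ell(a_k)>\ell(z)$ for all $k$. Hence, in convex combinations tending to $z$, the weight of each fixed $a_k$ tends to zero. It follows that
$$z\in\overline{\operatorname{conv}}\{a_k:k\ge m\}\qquad\forall m,$$
and so $z$ is the infimum of $(a_k)$.

The same argument applies to every subsequence of $(a_k)$, and all subsequences have the same infimum. Thus $z$ lies in the closed convex hull of every subsequence. This forces $a_k\to z$ weakly, and then $z_k\to z$ weakly. ■

## 5 Two counterexamples

A multifunction $F$ is *$C$-quasiconvex* if $\{x:z\in F(x)+C\}$ is convex for every $z$. For admissible multifunctions with compact images, this condition can replace $C$-convexity in the existence of loose saddle points. Indeed, the functions $\min h(F(\cdot,y))$ are then quasiconvex, and the classical Nash equilibrium theorem applies. For closed bounded images the replacement is impossible, even for the cones of Phelps' lemma.

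**Theorem 5.1 (Failure under quasiconvexity).** *There are a Hilbert space $Z$, a cone $C\subset Z$ with nonempty interior and a bounded base, and an admissible $F:[0,1]^2\to2^Z$, such that all $F(\cdot,y)$ are $C$-quasiconvex, all $F(x,\cdot)$ are $C$-concave, and $F$ has no loose saddle point.*

**Proof.** Order $V=\mathbb R\times\ell_2$ by $K=\{(s,u):\|u\|\le s\}$. Put $e=(1,0)$ and $v_n=(0,e_n)$, where $(e_n)$ is the unit vector basis. Then $-e\le v_n\le e$. Let $Z=V\times V$, $C=K\times K$ and $k^0=(e,e)$. Put $\alpha(y)=\max\{3-12y,-3\}$ and $\beta(y)=\alpha(1-y)$, so that $\min\{\alpha,\beta\}\equiv-3$. Let $F(x,y)$ consist of the points
$$\begin{aligned}
p_n(x,y)&=(\alpha(y)e+v_n,\,0)+2^{-n}(1+x)k^0\qquad(n\ge1),\\
q_n(x,y)&=(0,\,\beta(y)e+v_n)+2^{-n}(2-x)k^0\qquad(n\ge1),\\
r(x,y)&=(7-|x-y|)k^0.
\end{aligned}$$
These maps are equicontinuous and uniformly bounded, and the images have no accumulation points. So $F$ is admissible. Since $p_n,q_n\le5k^0\ll r$ and $7-|x-y|$ is concave in $y$, each $F(x,\cdot)$ is $C$-concave.

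Fix $y$ and $z=(z',z'')$. The set $\{x:z\in F(x,y)+C\}$ is the union of the intervals
$$I_p=\{x:p_n(x,y)\le z\text{ for some }n\},\qquad I_q=\{x:q_n(x,y)\le z\text{ for some }n\}.$$
Suppose that both are nonempty and $\alpha(y)=-3$. Then $z'\ge0$, and $z''\ge2^{-n}e$ for some $n$. Hence $p_{n+1}(x,y)\le z$ for all $x$, and $I_p=[0,1]$. If instead $\beta(y)=-3$, then $I_q=[0,1]$. So $F(\cdot,y)$ is $C$-quasiconvex.

Let $(x_0,y_0)$ be a loose saddle point. Then $z_2=r(x_0,y_0)$ and $y_0=x_0$, while $z_1\neq r(x_0,y_0)$. If $z_1=p_n(x_0,y_0)$, weak minimality forces $x_0=0$. But $q_1(0,0)\ll p_n(0,0)$. If $z_1=q_n(x_0,y_0)$, it forces $x_0=1$. But $p_1(1,1)\ll q_n(1,1)$. Both cases are contradictory. ■

Finally, the strictly positive functional cannot be omitted from Theorem 4.6 (iii).

**Theorem 5.2 (Failure of efficiency).** *There are a nonseparable Hilbert space $Z$, a fully regular cone $C\subset Z$ with nonempty interior, a metrizable compact convex subset $X$ of a locally convex space, and an admissible convex-concave $F:X\times X\to2^Z$ with convex images, which has no efficient loose saddle point.*

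**Proof.** Let $\Omega=\{0,1\}^{\mathbb N}$, $Z=\mathbb R\times\ell_2(\Omega)$ and $C=\{(s,u):\|u^-\|\le s\}$, where $u^-$ is the negative part of $u$. This cone is closed, convex and pointed, with nonempty interior. If a bounded increasing sequence has increments $(s_k,u_k)$, then $\sum\|u_k^-\|\le\sum s_k<\infty$. The series $\sum u_k^+$ then has bounded partial sums, so it converges. Hence $C$ is fully regular.

Let $X$ be the set of Borel probability measures on $\Omega$ with the weak\* topology. This topology is given by the jointly convex metric
$$\Delta(x,y)=\sum_{j\ge1}2^{-j}|x(E_j)-y(E_j)|\le1,$$
where $(E_j)$ enumerates the cylinders. For $\mu\in X$ put $\hat\mu(\omega)=\mu(\{\omega\})$. Writing $[\omega]_l$ for the cylinder determined by the first $l$ digits of $\omega$, define
$$\gamma(\omega,y)=2\sum_{l\ge1}2^{-l/4}\min\big\{1,\,(2^ly([\omega]_l)-1)^+\big\}.$$
This function is continuous and $0\le\gamma<11$. For each $y$, choosing successively the half cylinder of smaller measure gives a point $\omega_y$ with $\gamma(\omega_y,y)=0$.

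Put $\kappa(\mu,y)=\int\gamma(\cdot,y)\,d\mu$ and
$$D(x,y)=\{(s,-u):\ \text{for some }\mu\in X,\ \ 0\le u\le\hat\mu\ \text{ and }\ \kappa(\mu,y)+\Delta(x,\mu)\le s\le12\}.$$
These sets are nonempty and bounded. They are closed, because $X$ is compact and each function $\mu\mapsto\hat\mu(\omega)$ is upper semicontinuous. Uniform continuity of $\kappa$ and $\Delta$ makes $D$ Hausdorff continuous, and each $D(\cdot,y)$ has a convex graph. Set
$$r(x,y)=(15-\Delta(x,y),\,0),\qquad F(x,y)=\operatorname{conv}\big(D(x,y)\cup\{r(x,y)\}\big).$$
Then $F$ is admissible, $F+C=D+C$ and $F-C=r-C$. So $F$ is convex-concave.

Let $(x_0,y_0)$ be an efficient loose saddle point. Then $z_2=r(x_0,y_0)$ and $y_0=x_0$. Also $z_1\in D(x_0,y_0)$; let $\mu$ be a corresponding measure. For every $\nu\in X$, the point $\zeta(\nu)=(\kappa(\nu,y_0),-\hat\nu)$ belongs to $F(\nu,y_0)$. Since $\zeta(\mu)\le z_1$, minimality gives $z_1=\zeta(\mu)$. Hence $\Delta(x_0,\mu)=0$, and $\mu=y_0$.

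If $\mu$ had a nonzero nonatomic part, moving that part to $\omega_{y_0}$ would give $\nu$ with $\zeta(\nu)\le z_1$ and $\zeta(\nu)\ne z_1$. So $\mu$ is purely atomic. Arrange its atoms by decreasing mass. Since $\sum_j1/(2j^2)<1$, for some $j$ there is a set $E$ of $j$ atoms, each of mass at least $\tau=1/(2j^2)$. Choose $l$ with $4j^2\le2^l<8j^2$. For $\omega\in E$ we have $2^ly_0([\omega]_l)\ge2$, whence
$$\gamma(\omega,y_0)\ge2\cdot2^{-l/4}>j^{-1/2}.$$
Let $\nu$ be obtained from $\mu$ by moving mass $\tau$ from each point of $E$ to $\omega_{y_0}$. Then
$$\kappa(\mu,y_0)-\kappa(\nu,y_0)>\tau\sqrt j=\|(\hat\nu-\hat\mu)^-\|.$$
Thus $\zeta(\nu)\ll z_1$, a contradiction. ■
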